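# The Limits of Regression in Offline Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline robust reinforcement learning (RL) seeks a policy that performs well under every model close to the one that generated a fixed dataset. With general function approximation, the standard method is Robust Fitted Q-Iteration (RFQI) of Panaganti et al. (2022). It alternates empirical risk minimization over a dual class $\mathcal G$ with least squares over a value class $\mathcal F$, and its published error bound decays as $N^{-1/2}$. We show that its worst-case rate under the published assumptions is $N^{-1/4}$, and that no other convex loss does better. Let $\kappa$ be the concentrability coefficient and $d=\log(|\mathcal F||\mathcal G|)$. A learner that minimizes convex objectives over $\mathcal F$ and arbitrary objectives over $\mathcal G$ needs either $e^{\Omega(d)}$ optimization calls or $\Omega(\kappa^2d/\varepsilon^4)$ samples to be $\varepsilon$-optimal. RFQI matches this sample bound. If non-convex objectives are allowed, the optimal sample complexity is $\widetilde\Theta(\kappa^2d/\varepsilon^2)$, attained by a new bisection algorithm. Exhaustive search needs only $O(\kappa d/\varepsilon^2)$ samples. Neither gap occurs in non-robust offline RL.

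## 1 Introduction

A policy trained on logged data may be deployed on a system whose dynamics have since changed. Robust Markov decision processes (RMDPs) account for this by scoring a policy under the worst model in an uncertainty set (Iyengar, 2005; Nilim and El Ghaoui, 2005). When the state space is large, value functions are represented by a class that is far too big to enumerate. An algorithm can use such a class only by fitting it to a loss.

In this work, we determine how accurate an offline robust RL algorithm can be when it is built from such fits. We first summarize the most relevant results. Appendix D discusses further work.

**Offline RL:** Fitted Q-Iteration (FQI) solves a short sequence of least-squares problems. Under Bellman completeness and concentrability $\kappa$, its error is $O(\sqrt{\kappa\log|\mathcal F|/N})$ at a fixed discount factor (Chen and Jiang, 2019). So convex fitting is enough for the square-root rate.

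**Robust RL:** In the tabular setting with a generative model, total variation (TV) robustness costs no extra samples (Shi et al., 2023). For general function classes, Panaganti et al. (2022) introduced RFQI, which learns the dual variable of the robust backup from a second class $\mathcal G$. Their Theorem 1 states an error of order $\kappa(\sqrt{d/N}+\varepsilon_{\rm dual})$, where $d=\log(|\mathcal F||\mathcal G|)$ and $\varepsilon_{\rm dual}$ is the approximation error of $\mathcal G$. Panaganti et al. (2024) obtain a bound of the same form for regularized RMDPs. They assume that $\mathcal F$ is closed under the backup of *every* dual function, including the wrong ones. We know of no earlier lower bound for the class of algorithms that share the computational primitives of these methods.

**Challenges and Our Contributions:** We answer three questions.

$(i)$ Biased targets: An estimated dual function gives regression targets whose bias is small on average, but can be large on a rare set. *Does least squares tolerate this bias?* It does not. On a five-state RMDP with no approximation error, RFQI loses order $N^{-1/4}$ (Proposition 2). Theorem 1 of Panaganti et al. (2022) therefore fails as stated.

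$(ii)$ Other losses: One could reweight the data, change the targets, use a Huber loss, add pessimism, or alternate between the two classes many times. *Can any of this restore the rate?* Our main result, Theorem 1, rules out all adaptive sequences of convex objectives over $\mathcal F$, unless their length is exponential in $d$. A corrected analysis shows that RFQI is optimal among such methods (Theorem 2).

$(iii)$ Non-convex fitting: *What if each class can be optimized under any objective?* Then the published bound is attainable up to logarithms (Theorem 3), and it cannot be improved (Theorem 1).

For a fixed discount factor and radius, and with $\varepsilon_{\rm dual}=0$, the results are as follows.

| Access to the classes | Error | Samples for error $\varepsilon$ |
|---|---|---|
| Convex objectives on $\mathcal F$, any on $\mathcal G$ | $\Theta(\sqrt\kappa\,(d/N)^{1/4})$ | $\Theta(\kappa^2d/\varepsilon^4)$ |
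| Any objectives, one class at a time | $\widetilde\Theta(\kappa\sqrt{d/N})$ | $\widetilde\Theta(\kappa^2d/\varepsilon^2)$ |
| Exhaustive search | $O(\sqrt{\kappa d/N})$ | $O(\kappa d/\varepsilon^2)$ |

The *key technical contribution* is a way to hide the optimal value function from all convex objectives at once. We place it among decoys that are drawn before the data. Whatever successors are then observed, each decoy is distributed as the midpoint of two suitably coupled posterior draws of the true function. A convex set that is likely to contain the truth is therefore likely to contain a decoy.

**Notations:** We write $x=(s,a)$, $H=1/(1-\gamma)$, $V_f(s)=\max_af(s,a)$ and $\|f\|_{p,\nu}=(\mathbb E_\nu|f|^p)^{1/p}$. The average over the dataset is $\widehat{\mathbb E}$. We set $\operatorname{sgn}(0)=1$. In all formal statements and proofs, $O(\cdot)$ hides only absolute constants.

## 2 Preliminaries

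**Robust Markov Decision Process:** An RMDP consists of finite sets $\mathcal S$ and $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, a discount factor $\gamma\in(0,1)$, an initial distribution $d_0$, a nominal model $P^o$, and a radius $\rho\in(0,1)$. At each pair $x$, an adversary picks a next-state distribution from $\mathcal P_x=\{P:\frac12\|P-P^o_x\|_1\le\rho\}$.

For a policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $V^\pi$ be its worst-case discounted value and $J^\pi=\mathbb E_{d_0}V^\pi$. Let $J^*=\max_\pi J^\pi$. The optimal robust action-value function $Q^*$ is the fixed point of
$$(Tf)(x)=r(x)+\gamma\min_{P\in\mathcal P_x}\mathbb E_PV_f .$$
The action-value function $Q^\pi$ is given by the same backup applied to $V^\pi$ (Iyengar, 2005).

**Dual form:** We use the following assumption throughout.

**Assumption 1 (Fail-state).** Some state $s_f$ has zero reward and is absorbing under every model.

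Let $V:\mathcal S\to[0,H]$ satisfy $V(s_f)=0$. Proposition 1 of Panaganti et al. (2022) gives
$$\min_{P\in\mathcal P_x}\mathbb E_PV=\max_{\eta\in[0,2H/\rho]}\big(\mathbb E_{P^o_x}\min\{\eta,V\}-\rho\eta\big).\tag{1}$$
The value class $\mathcal F$ is finite and contains $0$. Its members take values in $[0,H]$ and vanish at $s_f$. The dual class $\mathcal G$ is a finite class of functions of $x$ with values in $[0,2H/\rho]$. Define
$$y_{f,g}(x,s')=r(x)+\gamma\big(\min\{g(x),V_f(s')\}-\rho g(x)\big),\qquad (T_gf)(x)=\mathbb E_{s'\sim P^o_x}\,y_{f,g}(x,s').$$
Then $y_{f,g}\in[-2H,H]$, and $T_gf\le Tf$ pointwise by (1).

**Robust Fitted Q-Iteration:** The dataset $\mathcal D$ has $N$ independent transitions with $x_i\sim\mu$ and $s_i'\sim P^o_{x_i}$. RFQI starts from $Q_0=0$ and computes
$$g_k=\arg\max_{g\in\mathcal G}\widehat{\mathbb E}\,y_{Q_k,g},\qquad Q_{k+1}=\arg\min_{f\in\mathcal F}\widehat{\mathbb E}\,(f-y_{Q_k,g_k})^2.\tag{2}$$
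After $K$ iterations it returns the greedy policy $\pi_K$ of $Q_K$.

## 3 Offline Robust Reinforcement Learning with Optimization Oracles

We work under the assumptions of Panaganti et al. (2022), with zero completeness error. A distribution is *admissible* if it is the law of $(s_t,a_t)$ for some $t$ and some possibly non-stationary policy, run in $P^o$ from $d_0$.

**Assumption 2 (Concentrability).** Every admissible $\nu$ satisfies $\nu\le\kappa\mu$.

Our $\kappa$ is their $\sqrt C$. They state the condition for discounted occupancies, and their proof applies it to admissible distributions. Assumption 2 implies both versions, so our lower bounds hold under either one.

**Assumption 3 (Completeness).** $Tf\in\mathcal F$ for every $f\in\mathcal F$.

**Assumption 4 (Approximate dual realizability).** $\min_{g\in\mathcal G}\|Tf-T_gf\|_{1,\mu}\le\gamma\varepsilon_{\rm dual}$ for every $f\in\mathcal F$.

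Since $T_gf\le Tf$, Assumption 4 is equivalent to their bound $\varepsilon_{\rm dual}$ on the excess dual loss. We now specify how a learner may use the two classes.

**Definition 1 (Oracle learner).** The classes are stored as lists, possibly with repetitions. An *oracle learner* receives $\mathcal D$, the lengths of the lists, and $\mathcal S,\mathcal A,r,\gamma,\rho,d_0,\mu$. It may adaptively make two kinds of *calls* to either list.

- A *read call* names a position and receives the entry there.
- A *minimization call* submits any $L:\mathbb R^{\mathcal S\times\mathcal A}\to\mathbb R\cup\{\infty\}$. It receives the first entry that minimizes $L$, together with its position.

Entries are returned as complete tables. The learner may randomize, may compute without limit between calls, and may output any policy. It is *convex* if every $L$ that it submits to $\mathcal F$ has convex sublevel sets.

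Convexity refers to the values of the function. It places no restriction on the class or on its parametrization. Convex learners include regression with the squared, logarithmic, absolute or Huber loss, under arbitrary targets and nonnegative weights. They may also use convex penalties and constraints, such as the pessimism term $\mathbb E_{d_0}V_f$. RFQI is a convex learner that makes $2K$ calls.

## 4 Lower Bounds, Algorithms and Main Results

### 4.1 Lower Bounds for Oracle Learners

**Theorem 1.** *Let $\gamma,\rho\in(0,1)$, $\kappa\ge8$ and $\varepsilon_{\rm dual}\ge0$, and let $N\ge1$ and $M\ge2$ be integers. Put*
$$\xi=\min\Big\{1,\ \kappa\Big(\sqrt{\tfrac{\log M}{N}}+\varepsilon_{\rm dual}\Big)\Big\},\qquad c=10^{-6}\,\gamma\rho(1-\rho).$$
*Consider an oracle learner that makes at most $M^{1/4}/10$ calls and outputs $\widehat\pi$. There is an instance satisfying Assumptions 1–4, with $\lfloor\kappa/4\rfloor$ actions and lists of length at most $M+2$, on which the following holds with probability at least $0.9$.*

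*(i) If the learner is convex, then $J^*-J^{\widehat\pi}\ge c\sqrt\xi$.*

*(ii) For an arbitrary oracle learner, $J^*-J^{\widehat\pi}\ge c\,\xi$.*

*Remark 1.* With two actions and no approximation error, part (i) already gives the rate $(\log M/N)^{1/4}$. If $\varepsilon_{\rm dual}>0$, it gives an error of order $\min\{1,\sqrt{\kappa\varepsilon_{\rm dual}}\}$ for every sample size.

*Remark 2.* Interaction does not help. Both bounds also hold if the learner collects $N$ episodes of its own from the nominal model, interleaved with its calls (Appendix B.4).

### 4.2 The Rate of Robust Fitted Q-Iteration

For the upper bounds, fix $\delta\in(0,1)$ and put
$$\ell=\log(2|\mathcal F||\mathcal G|/\delta),\qquad \varepsilon_N=\sqrt{\ell/N}+\varepsilon_{\rm dual}.$$

**Theorem 2.** *Under Assumptions 1–4, with probability at least $1-\delta$, RFQI satisfies*
$$J^*-J^{\pi_K}\le2H^2\gamma^K+O\big(H^3\sqrt{\kappa\,\varepsilon_N}\big).$$

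*Remark 3.* It suffices to take $K=O(H\log(2N))$. For fixed $\gamma$ and $\rho$, Theorems 1(i) and 2 then match simultaneously in $N$, $\kappa$, $\log M$ and $\varepsilon_{\rm dual}$.

### 4.3 Bisection Fitted Q-Iteration

Least squares weights the bias of a target by the distance between two candidate functions. Our algorithm uses only the sign of their difference. One such fit tells us, at most pairs $x$, whether $TQ_k(x)$ lies above or below a proposed threshold. This lets us run a binary search at all pairs in parallel.

> **Algorithm 1: Bisection Fitted Q-Iteration**
>
> **Input:** dataset $\mathcal D$, iterations $K$, depth $R\ge1$. **Initialize:** $Q_0=0$.
>
> **For** $k=0,\dots,K-1$:
>
> 1. **Dual step:** Compute $g_k$ as in (2). Set $y=y_{Q_k,g_k}$ and $h_1\equiv H/2$.
> 2. **Bisection:** For $j=1,\dots,R$, set
> $$f_j=\arg\max_{f\in\mathcal F}\widehat{\mathbb E}\big[\operatorname{sgn}(f-h_j)(y-h_j)\big],\qquad h_{j+1}=h_j+2^{-j-1}H\operatorname{sgn}(f_j-h_j).$$
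> 3. **Projection:** Set $Q_{k+1}=\arg\min_{f\in\mathcal F}\widehat{\mathbb E}\,|f-h_{R+1}|$.
>
> **Output:** the greedy policy $\pi_K$ of $Q_K$.

Each bisection call is a weighted binary classification problem over $\mathcal F$.

**Theorem 3.** *Algorithm 1 makes $K(R+2)$ calls. Under Assumptions 1–4, with probability at least $1-\delta$,*
$$J^*-J^{\pi_K}\le2H^2\gamma^K+O\big(H^3\kappa\,(R^{3/2}\varepsilon_N+2^{-R})\big).$$

With $R=\lceil\log_2(2+1/\varepsilon_N)\rceil$, this matches Theorem 1(ii) up to a logarithmic factor, for fixed $\gamma$ and $\rho$. The following benchmark uses classical pairwise testing. It confirms that both lower bounds come from the limit on calls.

**Proposition 1.** *Let Assumptions 1–4 hold with $\varepsilon_{\rm dual}=0$. A learner that reads both lists in full can achieve $J^*-J^{\widehat\pi}=O(H^3\sqrt{\kappa\ell/N})$ with probability at least $1-\delta$.*

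### 4.4 Proof Sketch

We outline Theorem 1(i) for $\varepsilon_{\rm dual}=0$. Appendices B and C contain the complete proofs.

*Step 1:* Each pair $x$ has a hidden value $u_x$, which determines $Q^*(x)$, and a hidden sign $\sigma_x$, which determines the optimal dual variable. A good policy must locate the pairs with $u_x=\alpha$, which have mass of order $1/\kappa$. The sign matters only at the pairs with $u_x=1$, which have mass of order $\alpha^2/\kappa$.

*Step 2:* When the sign is unknown, these rare pairs look worse than average. We tune this effect so that the successor carries no information about the *mean* of $u_x$. The posterior law of $u_x$ still depends on the successor.

*Step 3:* We couple each possible posterior with itself, so that the coupling is positive semidefinite and its midpoint has one fixed law $\lambda$. Decoys are drawn from $\lambda$. Every convex set then has posterior probability at most the square root of its decoy probability.

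*Step 4:* An observation changes the mean of $\sigma_x$ by $O(\alpha^2/\kappa)$. So the true dual function resembles a random decoy as long as $N\alpha^4/\kappa^2$ is below a constant times $\log M$.

*Step 5:* With high probability no call returns either true function. The learner then loses order $\alpha$ on the states it has not seen.

## 5 A Five-State Example

Theorem 1 uses large random classes. For RFQI itself, the slow rate can be checked by hand.

**Proposition 2.** *Let $\gamma=\rho=1/2$. For each $N$ there is an instance with five states, two actions, $|\mathcal F|=4$ and $|\mathcal G|=3$ that satisfies Assumptions 1–4 with $\kappa=16$ and $\varepsilon_{\rm dual}=0$. For all large $N$, with probability at least $0.4$, RFQI has $J^*-J^{\pi_K}=N^{-1/4}/8$ on this instance for every $K\ge2$.*

*Proof.* Let $\alpha=N^{-1/4}/8$. The states are the initial state $s_0$, a coin state $s_c$, a rare state $s_r$, a goal $s_+$, and $s_f$. Transitions do not depend on the action. Both $s_0$ and $s_r$ move to $s_+$, and $s_+$ moves to $s_f$. The coin state moves to $s_+$ or $s_f$ with equal probability.

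Under $\mu$ the action is uniform. Each of $s_0,s_c,s_+$ has mass $1/4$, the state $s_r$ has mass $1/(8\sqrt N)$, and $s_f$ has the rest. Every reachable pair has mass at least $1/16$. Take $\mathcal F=\{0,r,Q^*,\widetilde Q\}$ and $\mathcal G=\{0,g^*,\widetilde g\}$, where:

| | $(s_0,1)$ | $(s_0,2)$ | $s_c$ | $s_r$ | $s_+$ | $s_f$ |
|---|---|---|---|---|---|---|
| $r$ | $\alpha$ | $0$ | $0$ | $0$ | $1$ | $0$ |
| $Q^*$ | $\frac14+\alpha$ | $\frac14$ | $0$ | $\frac14$ | $1$ | $0$ |
| $\widetilde Q$ | $\frac14$ | $\frac14+\alpha$ | $0$ | $0$ | $1$ | $0$ |
| $g^*$ | $1$ | $1$ | $0$ | $1$ | $0$ | $0$ |
| $\widetilde g$ | $1$ | $1$ | $1$ | $0$ | $0$ | $0$ |

By (1), $T0=T_00=r$, and $Tf=T_{g^*}f=Q^*$ for the other three $f$. So the assumptions hold.

Let $N_0$ and $N_r$ count the samples at $s_0$ and $s_r$. Let $Z$ be the number of moves from $s_c$ to $s_+$ minus the number from $s_c$ to $s_f$. If $s_0$ and $s_+$ are both sampled, then $g_0=0$ and $Q_1=r$.

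Whenever $Q_k\ne0$, the sum $\sum_i(y_{Q_k,g}-r)$ equals $0$, $(N_0+N_r)/4$ and $(N_0+Z)/4$ for $g=0,g^*,\widetilde g$ respectively. Hence $g_k=\widetilde g$ if $Z>N_r$. Now $Z/\sqrt N$ converges in law to $\mathcal N(0,1/4)$, and $N_r/\sqrt N\to1/8$ in probability. So $\Pr(Z>N_r)\to\Pr(\mathcal N(0,1)>1/4)>0.4$.

Under $\widetilde g$, the targets equal $Q^*$ at $s_0$, $s_+$ and $s_f$, and they equal $0$ at $s_r$. All four candidates agree at $s_c$. Apart from this common term, the total squared loss is $N_0\alpha^2$ for $\widetilde Q$, $N_r/16$ for $Q^*$, and at least $N_0/16$ for $0$ and $r$. Divided by $\sqrt N$, these tend in probability to $1/256$, $1/128$ and $\infty$.

So with limiting probability above $0.4$, we have $Q_k=\widetilde Q$ for all $k\ge2$. Its greedy policy takes action 2 and loses $\alpha$. ∎

*Remark 4.* With $\delta=0.1$ and $K,N$ large, this contradicts Theorem 1 of Panaganti et al. (2022). The gap is in the proof of their Lemma 7. It uses completeness to approximate $T_gf$ within $\mathcal F$, whereas the assumption concerns only $Tf$. Closure under every $T_g$, as in Panaganti et al. (2024), justifies that step. Our results show that convex learners need some additional assumption to reach $N^{-1/2}$, while Algorithm 1 reaches it, up to logarithms, without one.

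## 6 Conclusion

We found the best accuracy available to oracle learners for TV-robust offline RL. Convex fitting gives a fourth-root rate, at which RFQI is optimal. Classification restores the square-root rate, but the sample complexity remains quadratic in the concentrability coefficient.

Our bounds do not match in $\gamma$ and $\rho$. The lower bounds treat the classes as black boxes, so they leave room for algorithms that exploit special structure such as linearity. They also do not cover an oracle that searches $\mathcal F\times\mathcal G$ jointly. Finding the weakest joint oracle that attains the rate of Proposition 1 is an open problem.

## References

- L. Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*.
- J. Blanchet, M. Lu, T. Zhang, H. Zhong (2023). Double pessimism is provably efficient for distributionally robust offline reinforcement learning. arXiv:2305.09659.
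- D. Bruns-Smith, A. Zhou (2023). Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662.
- J. Chen, N. Jiang (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.
- S. Chen, F. Koehler, A. Moitra, M. Yau (2020). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.
- H. Cheng, L. Kang, J. Z. Yang, C. Zhong (2026). Least squares for robust value function learning. arXiv:2612.39376.
- D. Ghosh, G. K. Atia, Y. Wang (2025). Online robust reinforcement learning with general function approximation. arXiv:2512.18957.
- N. Golowich, A. Moitra, D. Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- E. Hazan, T. Koren (2016). The computational power of optimization in online learning. *STOC*.
- G. Iyengar (2005). Robust dynamic programming. *Mathematics of Operations Research*.
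- J. Langford, B. Zadrozny (2005). Estimating class membership probabilities using classifier learners. *AISTATS*.
- Y. Li, H. Han, K.-S. Jun (2026). Sign betting for misspecified regression: Variance adaptivity and optimal approximation. arXiv:2610.20903.
- A. Nilim, L. El Ghaoui (2005). Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*.
- R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh (2022). Robust reinforcement learning using offline data. *NeurIPS*. arXiv:2208.05129.
- K. Panaganti, A. Wierman, E. Mazumdar (2024). Model-free robust φ-divergence reinforcement learning using both offline and online data. *ICML*. arXiv:2405.05468.
- D. Rohatgi, D. J. Foster (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
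- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*.

# Appendix

## A Useful Technical Results

The first lemma is Hoeffding's and Bernstein's inequalities with a union bound. Part (b) also uses the inequality of arithmetic and geometric means.

**Lemma 1 (Concentration).** *Let $\mathcal Z$ be a fixed finite family of functions of a transition, and let $\Lambda=\log(2|\mathcal Z|/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $Z\in\mathcal Z$.*

*(a) If $|Z|\le3H$, then $|\widehat{\mathbb E}Z-\mathbb EZ|=O(H\sqrt{\Lambda/N})$.*

*(b) If $|Z(x,s')|\le6H|v_Z(x)|$ for a function $v_Z$ with $|v_Z|\le H$, then $|\widehat{\mathbb E}Z-\mathbb EZ|\le\frac14\|v_Z\|_{2,\mu}^2+O(H^2\Lambda/N)$.*

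The next lemma is the error propagation argument of Panaganti et al. (2022), which is unaffected by Remark 4.

**Lemma 2 (Propagation).** *Let $Q_0=0$ and $Q_1,\dots,Q_K\in\mathcal F$. Suppose that for every $k$,*
$$\min\big\{\kappa\|Q_k-TQ_{k-1}\|_{1,\mu},\ \sqrt\kappa\,\|Q_k-TQ_{k-1}\|_{2,\mu}\big\}\le\zeta .$$
*Then the greedy policy $\pi$ of $Q_K$ satisfies $J^*-J^\pi\le2H^2(\gamma^K+\zeta)$.*

*Proof.* Assumption 2 gives $\|Q_k-TQ_{k-1}\|_{1,\nu}\le\zeta$ for every admissible $\nu$. By (1), the robust expectations of $V$ and $V'$ at $x$ differ by at most $\mathbb E_{P^o_x}|V-V'|$. Hence
$$|Q_k-Q^*|(x)\le|Q_k-TQ_{k-1}|(x)+\gamma\,\mathbb E_{s'\sim P^o_x}\max_{a'}|Q_{k-1}-Q^*|(s',a').$$
Let $e_k$ be the supremum of $\|Q_k-Q^*\|_{1,\nu}$ over admissible $\nu$. One nominal step followed by the maximizing action preserves admissibility. So $e_k\le\zeta+\gamma e_{k-1}$, and $e_K\le H(\gamma^K+\zeta)$. Since $\pi$ is greedy,
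$$V^*(s)-V^\pi(s)\le2\max_a|Q_K-Q^*|(s,a)+\gamma\,\mathbb E_{P^o_{s,\pi(s)}}[V^*-V^\pi].$$
Unrolling this inequality gives $J^*-J^\pi\le2He_K$. ∎

The last lemma is where convexity enters the lower bound.

**Lemma 3 (Midpoints).** *Let $\mathcal U\subset\mathbb R$ and $X$ be finite. For each $x\in X$, let $W_x$ be a distribution on $\mathcal U\times\mathcal U$ that is symmetric and positive semidefinite as a matrix. Let $p_x$ be its marginal, and let $\lambda_x$ be the law of $(U+U')/2$ when $(U,U')\sim W_x$. Then every convex $B\subseteq\mathbb R^X$ satisfies*
$$\Big(\bigotimes_xp_x\Big)(B)^2\le\Big(\bigotimes_x\lambda_x\Big)(B).$$

*Proof.* The tensor product $W=\bigotimes_xW_x$ is positive semidefinite. Let $(U,U')\sim W$, and let $\mathbf 1_B$ be the indicator vector of $B\cap\mathcal U^X$. By Cauchy–Schwarz,
$$\Pr(U\in B)^2=(\mathbf 1_B^\top W\mathbf 1)^2\le(\mathbf 1_B^\top W\mathbf 1_B)(\mathbf 1^\top W\mathbf 1)=\Pr(U\in B,\ U'\in B).$$
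If $U$ and $U'$ both lie in $B$, so does their midpoint. The midpoint has law $\bigotimes_x\lambda_x$. ∎

## B Proof of Theorem 1

Put
$$A=\lfloor\kappa/4\rfloor,\qquad \omega=\frac1{2A},\qquad n=2000N^2,\qquad \beta=\frac{\rho(1-\rho)}{144}.$$
Then $A\ge2$, $A\ge\kappa/8$ and $\omega\le1/4$.

### B.1 The Hard Instances

**The prior.** We specify a scale $\alpha$, a distribution $p$ on a finite set $\mathcal U\subset[0,1]$, and a function $b:\mathcal U\to[0,4]$. Write $m(u)=u-b(u)$, and let $\bar u,\bar b,\bar m$ denote means under $p$.

*Case (i).* Let $\alpha$ be the largest power of $1/2$ with $\alpha\le\sqrt\xi/6$. Then $\sqrt\xi/12<\alpha\le1/8$. Let $\mathcal U=\{0,\alpha,2\alpha,4\alpha,\dots,1\}$ and
$$p(\alpha)=\omega,\qquad p(t)=\omega\alpha^2/t\quad\text{for }t=2\alpha,4\alpha,\dots,1,$$
with the remaining mass at $0$. Summing over $\mathcal U$ gives
$$1-p(0)\le\omega(1+\alpha),\qquad \bar u=\omega\alpha\big(1+\alpha\log_2\tfrac1\alpha\big)\le\alpha,\qquad \mathbb E_pu^2\le3\omega\alpha^2.$$
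Set $b(u)=0$ for $u<1$, and
$$b(1)=\frac{\operatorname{Var}_p(u)}{p(1)(1-\bar u)}\le4 .$$
This choice makes $\operatorname{Cov}_p(u,b(u))=\operatorname{Var}_p(u)$. Therefore
$$\operatorname{Cov}_p(u,m(u))=0.\tag{3}$$
Also $\bar b\le4\omega\alpha^2\le16\alpha^2/\kappa$. Since $\bar u$ and $\bar b$ both lie in $[0,\alpha]$, we have $|\bar m|\le\alpha$.

*Case (ii).* Let $\alpha=\xi/8$, $\mathcal U=\{0,\alpha\}$, $p(\alpha)=\omega$ and $b(u)=u$. Then $m\equiv0$ and $\bar b=\omega\alpha\le4\alpha/\kappa$.

In both cases,
$$p(0)\ge\tfrac12,\qquad p(\alpha)=\omega,\qquad -3\le m\le1,\qquad \bar b\le\frac{\xi}{2\kappa}\le\max\Big\{\sqrt{\tfrac{\log M}N},\ \varepsilon_{\rm dual}\Big\}.\tag{4}$$

**The RMDP.** There are $n$ *contexts*, three further states $z_0=s_f$, $z_{1/2}$ and $z_1$, and $A$ actions. Under every action, $z_v$ gives reward $v$ and moves to $z_0$. Contexts give reward $0$, and $d_0$ is uniform on them.

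Let $X$ be the set of context–action pairs. The distribution $\mu$ spreads mass $1/4$ uniformly over $X$, and mass $1/4$ uniformly over the actions of each $z_v$.

For each $x\in X$, draw $u_x\sim p$ and a uniform sign $\sigma_x\in\{\pm1\}$, all independently. We call $(u_x,\sigma_x)$ the *type* of $x$. The nominal law of the successor on $(z_0,z_{1/2},z_1)$ is
$$P^o_x=\Big(\frac{1-\rho}2,\frac{1-\rho}2,\rho\Big)+\beta\,m(u_x)\,(-1,1,0)+\beta\,\sigma_xb(u_x)\,(1,-3,2).\tag{5}$$
This is a probability vector, because $15\beta<(1-\rho)/2$ and $8\beta<\rho$.

**The classes.** For $w\in[0,1]^X$ and $\tau\in\{\pm1\}^X$, define
$$f_w(x)=\gamma\Big(\frac{1-\rho}4+\frac{\beta w_x}2\Big),\quad f_w(z_v,\cdot)=v,\qquad g_\tau(x)=\frac{3+\tau_x}4,\quad g_\tau(z_v,\cdot)=0 .$$
Let $\lambda$ be the distribution in Lemma 5 below in case (i), and let $\lambda=p$ in case (ii). Independently of everything else, draw decoys $u^1,\dots,u^M\sim\lambda^{\otimes X}$, uniform decoys $\sigma^1,\dots,\sigma^M\in\{\pm1\}^X$, and a uniform position $I\in\{1,\dots,M\}$. Start from the lists
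$$(f_{u^1},\dots,f_{u^M},0,r)\qquad\text{and}\qquad(g_{\sigma^1},\dots,g_{\sigma^M},0).\tag{6}$$
The list $\mathcal F$ is the first one with entry $I$ replaced by $f_u$. If $\varepsilon_{\rm dual}\le\sqrt{\log M/N}$, the list $\mathcal G$ is the second one with entry $I$ replaced by $g_\sigma$. Otherwise $\mathcal G$ is the second list unchanged.

**Lemma 4.** *Assumptions 1–3 always hold, and Assumption 4 holds with probability at least $0.999$. Every policy $\pi$ satisfies*
$$J^*-J^\pi=\frac{\gamma\beta}{2n}\sum_{s=1}^n\Big(\max_au_{s,a}-\sum_a\pi(a|s)\,u_{s,a}\Big).\tag{7}$$

*Proof.* The state $z_0$ is a fail-state. An admissible distribution puts mass at most $1/n$ on a pair in $X$, and at most $1$ on any other pair. It is therefore bounded by $4A\mu\le\kappa\mu$.

Suppose $V(z_v)=v$ for all three $v$. Fix $x\in X$ and drop the subscript. The function $\phi(\eta)=\mathbb E\min\{\eta,V\}-\rho\eta$ is piecewise linear, with slope

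- $\frac{1-\rho}2+\beta(m-\sigma b)>0$ on $[0,\frac12]$,
- $2\beta\sigma b$ on $[\frac12,1]$,
- $-\rho$ beyond $1$.

So $\eta=g_\sigma(x)$ is a maximizer. For either sign, the maximum is $\frac{1-\rho}4+\frac\beta2(m+b)=\frac{1-\rho}4+\frac{\beta u}2$. At the states $z_v$, the maximizer is $\eta=0$.

It follows that $Tf=T_{g_\sigma}f=f_u$ for every nonzero $f\in\mathcal F$, while $T0=T_00=r$. This proves completeness. It also proves Assumption 4 when $g_\sigma$ is in the list.

In the remaining case, $\bar b\le\varepsilon_{\rm dual}$ by (4). Since $|\phi(1)-\phi(\frac12)|=\beta b$, every nonzero $f\in\mathcal F$ has
$$\|Tf-T_{g_{\sigma^1}}f\|_{1,\mu}\le\frac{\gamma\beta}{4|X|}\sum_xb(u_x).$$
The right side has mean at most $\gamma\varepsilon_{\rm dual}/2304$. Markov's inequality gives the stated probability.

Finally, $V^\pi(z_v)=v$ for every policy. So $Q^\pi=f_u$, which gives (7). ∎

### B.2 Comparing the Posterior with the Decoys

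For $|\theta|\le1/48$, define the distribution $p_\theta(u)=p(u)\big(1+\theta(m(u)-\bar m)\big)$. Since $|m-\bar m|\le4$, we have $p_\theta\ge p/2$.

**Lemma 5.** *In case (i), there is a distribution $\lambda$ on $\mathcal U$ with the following property. For every $|\theta|\le1/48$, some symmetric positive semidefinite distribution on $\mathcal U\times\mathcal U$ has marginal $p_\theta$ and midpoint law $\lambda$.*

*Proof.* Let $\psi(u)=p(u)(m(u)-\bar m)$, so that $p_\theta=p+\theta\psi$. The signed measure $\psi$ has total mass zero. By (3), it also has first moment zero. Such measures form a space of dimension $|\mathcal U|-2$.

For each of the $|\mathcal U|-2$ points $t\in\{\alpha,2\alpha,\dots,1/2\}$, this space contains
$$D_t=\mathbf 1_{\{0\}}+\mathbf 1_{\{2t\}}-2\cdot\mathbf 1_{\{t\}}.$$
The sum $\sum_{u\le t}uD_{t'}(u)$ equals $-2t$ if $t'=t$, and zero otherwise. So the $D_t$ form a basis, and
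$$\psi=\sum_tc_tD_t,\qquad c_t=-\frac1{2t}\sum_{u\le t}u\,\psi(u).$$
For $u\in\mathcal U$ with $0<u<1$, we have $m(u)=u\ge\alpha\ge|\bar m|$. Thus $|\psi(u)|\le2u\,p(u)$ at these points, and
$$|c_t|\le\frac{2\,\mathbb E_pu^2}{2t}\le\frac{6\omega\alpha^2}{2t}=6p(2t).$$
Consequently $a_t:=p(2t)/8+\theta c_t$ lies in $[0,p(2t)/4]$.

Define a symmetric matrix $W$ by $W(0,2t)=W(2t,0)=a_t$, with all other off-diagonal entries zero. Choose the diagonal so that the row sums are $p_\theta$.

In row $2t$, the off-diagonal sum is at most $p(2t)/4\le p_\theta(2t)/2$. In row $0$, it is at most $(1-p(0))/4\le p(0)/4\le p_\theta(0)/2$. In row $\alpha$, it is zero. So $W$ is nonnegative and diagonally dominant, and hence positive semidefinite.

The pairs $(0,2t)$ and $(2t,0)$ both have midpoint $t$. The midpoint law of $W$ is therefore
$$p_\theta-\sum_ta_tD_t=p-\frac18\sum_tp(2t)D_t .$$
This does not depend on $\theta$, and we take it as $\lambda$. ∎

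Let $E$ be the event that no context appears twice in $\mathcal D$. Then $\Pr(E^c)\le N^2/(2n)<0.001$.

**Lemma 6.** *The following bounds hold on $E$.*

*(a) $\Pr(u\in B\mid\mathcal D)\le\sqrt{\lambda^{\otimes X}(B)}$ for every convex $B\subseteq[0,1]^X$. In case (ii), convexity is not needed.*

*(b) If $\varepsilon_{\rm dual}\le\sqrt{\log M/N}$, then $\Pr(\sigma\in B\mid\mathcal D)\le M^{1/8}\sqrt{2^{-|X|}|B|}$ for every $B\subseteq\{\pm1\}^X$.*

*Proof.* The likelihood factorizes over pairs, so the types remain independent across $x$ given $\mathcal D$. An unobserved pair keeps its prior. On $E$, every other pair has exactly one observed successor $z$.

Let $\bar P$ be the average of (5) over types. Each entry of $\bar P$ is at least $\rho(1-\rho)/3=48\beta$. Averaging (5) over one component of the type gives
$$\Pr(\cdot\mid u_x)=\bar P+\beta(m(u_x)-\bar m)(-1,1,0),\qquad \Pr(\cdot\mid\sigma_x)=\bar P+\beta\sigma_x\bar b\,(1,-3,2).$$

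By Bayes' rule, the posterior of $u_x$ is $p_\theta$ for some $|\theta|\le\beta/\bar P(z)\le1/48$. In case (i), part (a) follows from Lemmas 3 and 5. In case (ii), $p_\theta=p=\lambda$, so the posterior probability of any $B$ equals $\lambda^{\otimes X}(B)$.

Likewise, the posterior mean $e_x$ of $\sigma_x$ satisfies $|e_x|\le3\beta\bar b/(48\beta)=\bar b/16$. It is nonzero for at most $N$ pairs. The posterior density of $\sigma$ with respect to the uniform law is $\prod_x(1+e_x\sigma_x)$. By (4), its second moment under that law is
$$\prod_x(1+e_x^2)\le\exp(N\bar b^2/256)\le M^{1/4}.$$
Cauchy–Schwarz gives (b). ∎

### B.3 The Calls Miss the Planted Functions

Let $q\le M^{1/4}/10$ be the call budget. We regard the learner as a map from its random seed and transcript to its next call or its output. We extend this map arbitrarily to transcripts that no valid instance produces, always stopping after $q$ calls.

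Consider three runs with the same dataset and seed.

- The *real run* uses $\mathcal F$ and $\mathcal G$.
- The *decoy run* uses the lists (6).
- The *blank run* uses the lists (6), except that minimization calls skip position $I$, and reading position $I$ returns $0$.

The blank run is determined by
$$\mathcal E=\big(\mathcal D,\ \text{seed},\ I,\ (u^i,\sigma^i)_{i\ne I}\big).$$
Given $\mathcal E$, the types have the same law as given $\mathcal D$. The decoys $(u^I,\sigma^I)$ keep their original law.

**Lemma 7.** *Assume in case (i) that the learner is convex. The probability that $E$ holds and the real run differs from the blank run is at most $0.032$.*

*Proof.* Consider call $j$ of the blank run. If it goes to the value list, let $B_j$ be the set of $w\in[0,1]^X$ for which this call would return position $I$ if $f_w$ were stored there. If it goes to the dual list, define $B_j\subseteq\{\pm1\}^X$ in the same way using $g_\tau$. If there is no call $j$, let $B_j$ be empty. Each $B_j$ is determined by $\mathcal E$.

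If the vector stored at position $I$ is outside $B_j$, then this call receives the same answer as in the blank run. By induction, the real run and the decoy run each agree with the blank run until the first $j$ at which their stored vector lies in $B_j$. That call returns position $I$.

Let $v_j$ be the measure of $B_j$ under the decoy law of the corresponding list. Then $\mathbb Ev_j$ is the probability that the decoy at position $I$ lies in $B_j$. On that event, the decoy run returns position $I$ at some call. The decoy run is independent of $I$ and returns at most $q$ positions. Hence
$$\mathbb Ev_j\le q/M .$$

For a convex learner, $B_j$ is convex whenever call $j$ goes to the value list. For a read call, it is empty or the whole cube. For a minimization call, $w\in B_j$ means that $L(f_w)$ is strictly below the loss of every earlier entry, and at most the loss of every later entry. Strict sublevel sets of $L$ are increasing unions of convex sets, and $w\mapsto f_w$ is affine. So these conditions define a convex set.

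By Lemma 6, on $E$ and given $\mathcal E$, the vector stored in the real run lies in $B_j$ with probability at most $M^{1/8}\sqrt{v_j}$. This also holds for a call to an unchanged dual list, where the probability is exactly $v_j$. A union bound and Jensen's inequality bound the probability in the lemma by
$$q\,M^{1/8}\sqrt{q/M}=q^{3/2}M^{-3/8}\le10^{-3/2}<0.032 .\qquad∎$$

### B.4 Completing the Proof

Condition on $\mathcal E$, and let $\pi$ be the output of the blank run. At least $n-N\ge n/2\ge1000$ contexts do not appear in $\mathcal D$. Their types are independent draws from the prior. For such a context $s$, put
$$Y_s=\sum_a\pi(a|s)\,\mathbf 1\{u_{s,a}=0\text{ and }u_{s,a'}=\alpha\text{ for some }a'\}.$$
These variables are independent and lie in $[0,1]$. Since $(A-1)\omega\ge1/4$, (4) gives
$$\mathbb EY_s\ge\tfrac12\big(1-(1-\omega)^{A-1}\big)\ge\tfrac12(1-e^{-1/4})>\tfrac1{10}.$$
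By Hoeffding's inequality, their average is at least $1/20$, except with probability at most $e^{-5}<0.01$. Every term of (7) is nonnegative, and the term for $s$ is at least $\alpha Y_s$. So on this event,
$$J^*-J^\pi\ge\frac{\gamma\beta\alpha}{80}=\frac{\gamma\rho(1-\rho)\,\alpha}{11520}.$$
This is at least $c\sqrt\xi$ in case (i), and at least $c\,\xi$ in case (ii).

Now combine this bound with Lemma 4, Lemma 7 and the bound on $\Pr(E^c)$. With probability at least $1-0.01-0.001-0.032-0.001>0.9$, the instance satisfies Assumptions 1–4 and the real run suffers the stated loss. By averaging, some fixed valid instance gives this loss with probability at least $0.9$ over the data and the seed. ∎

*Proof of Remark 2.* Draw in advance the $N$ initial contexts, and one successor for each episode and each action. Let the three runs share these draws, and let $\mathcal D$ consist of the transitions seen in the blank run.

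Each action in that run is a function of the seed, $I$, the other decoys and the earlier transitions. So the likelihood of the types given $\mathcal E$ is still the product of the observed transition probabilities, and Lemma 6 holds conditionally on $\mathcal E$. The decoy run is still independent of $I$, and $(u^I,\sigma^I)$ is still independent of $\mathcal E$. The rest of the proof is unchanged. ∎

## C Proofs of the Upper Bounds

We may assume $\ell\le N$, since the loss never exceeds $H$ and $\kappa\ge1$. Each proof applies Lemma 1 at most three times, with failure probability $\delta/3$. The families are indexed by all members of the classes, so the bounds apply to the data-dependent iterates.

**Lemma 8 (Dual step).** *With probability at least $1-\delta/3$, for every $f\in\mathcal F$, any $g\in\mathcal G$ that maximizes $\widehat{\mathbb E}y_{f,g}$ satisfies $\|Tf-T_gf\|_{1,\mu}\le\varepsilon_1$, where $\varepsilon_1=O(H\varepsilon_N)$.*

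*Proof.* Since $T_gf\le Tf$, we have $\|Tf-T_gf\|_{1,\mu}=\mathbb E_\mu Tf-\mathbb Ey_{f,g}$. Apply Lemma 1(a) to the family $\{y_{f,g}\}$. The empirical maximizer is then within $O(H\sqrt{\ell/N})$ of the best $g\in\mathcal G$. Assumption 4 finishes the proof. ∎

**Proof of Theorem 2.** For $f,h\in\mathcal F$ and $g\in\mathcal G$, let
$$Z=(h-y_{f,g})^2-(Tf-y_{f,g})^2=(h-Tf)(h+Tf-2y_{f,g}).$$
Then $|Z|\le6H|h-Tf|$, and
$$\mathbb EZ=\|h-Tf\|_{2,\mu}^2+2\,\mathbb E_\mu[(h-Tf)(Tf-T_gf)]\ge\|h-Tf\|_{2,\mu}^2-2H\|Tf-T_gf\|_{1,\mu}.$$
Take $(f,g,h)=(Q_k,g_k,Q_{k+1})$. Since $TQ_k\in\mathcal F$, the least-squares step gives $\widehat{\mathbb E}Z\le0$. Lemmas 1(b) and 8 yield
$$\tfrac34\|Q_{k+1}-TQ_k\|_{2,\mu}^2\le2H\varepsilon_1+O(H^2\ell/N)=O(H^2\varepsilon_N).$$
Apply Lemma 2 with $\zeta=O(H\sqrt{\kappa\varepsilon_N})$. ∎

**Proof of Theorem 3.** Each threshold $h_j$ is determined by a sequence of at most $R$ members of $\mathcal F$. It therefore lies in a data-independent set $\mathcal H$ of size at most $(R+1)|\mathcal F|^R$. Apply Lemma 1(a) to the functions
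$$\operatorname{sgn}(f'-h)(y_{f,g}-h)\quad\text{and}\quad|f'-h|,\qquad f,f'\in\mathcal F,\ g\in\mathcal G,\ h\in\mathcal H .$$
All their empirical means are within $\varepsilon_2=O(H\sqrt{R\ell/N})$ of their expectations.

Fix $k$. Write $f^\circ=TQ_k\in\mathcal F$ and $\chi_j=\operatorname{sgn}(f_j-h_j)$. By Lemma 8, replacing $y$ by $f^\circ$ changes the population bisection objective by at most $\varepsilon_1$. Comparing $f_j$ with $f^\circ$ therefore gives
$$\mathbb E_\mu[\chi_j(f^\circ-h_j)]\ge\mathbb E_\mu|f^\circ-h_j|-2\varepsilon_1-2\varepsilon_2 .$$
Let $e_j(x)$ be the distance from $f^\circ(x)$ to the half-line $\{t:\chi_j(x)(t-h_j(x))\ge0\}$. Then $2e_j=|f^\circ-h_j|-\chi_j(f^\circ-h_j)$, so $\mathbb E_\mu e_j\le\varepsilon_1+\varepsilon_2$.

At each $x$, intersect $[0,H]$ with the first $j$ half-lines. By induction, the result is the interval with center $h_{j+1}(x)$ and radius $2^{-j-1}H$. The distance from a point to a nonempty intersection of intervals is the largest of its distances to those intervals. Since $f^\circ(x)\in[0,H]$, we get
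$$|f^\circ-h_{R+1}|\le2^{-R-1}H+\max_je_j .$$
Hence $\|f^\circ-h_{R+1}\|_{1,\mu}\le2^{-R-1}H+R(\varepsilon_1+\varepsilon_2)$.

The projection step gives $\|Q_{k+1}-h_{R+1}\|_{1,\mu}\le\|f^\circ-h_{R+1}\|_{1,\mu}+2\varepsilon_2$. By the triangle inequality,
$$\|Q_{k+1}-TQ_k\|_{1,\mu}=O\big(H(2^{-R}+R^{3/2}\varepsilon_N)\big).$$
Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** Fix the current iterate $f$. For candidates $v=(h,g)$ and $v'=(h',g')$ in $\mathcal F\times\mathcal G$, define
$$Z_{v,v'}=(h'-h)\Big(y-\frac{h+h'}2\Big),\qquad y=\begin{cases}y_{f,g'}&\text{if }h'(x)>h(x),\\ y_{f,g}&\text{otherwise.}\end{cases}$$
Then $Z_{v',v}=-Z_{v,v'}$. Choose $\widehat v=(\widehat h,\widehat g)$ to minimize $\max_{v'}\widehat{\mathbb E}Z_{v,v'}$, and take $\widehat h$ as the next iterate.

Let $v^\circ=(Tf,g^\circ)$, where $T_{g^\circ}f=Tf$ holds $\mu$-almost everywhere. Where $Tf>h$, the conditional mean of $Z_{v,v^\circ}$ given $x$ equals $(h-Tf)^2/2$. Elsewhere it is at least this large, because $T_gf\le Tf$. Also $|Z_{v,v^\circ}|\le3H|h-Tf|$. Lemma 1(b) gives, for all $f$ and $v$,
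$$\widehat{\mathbb E}Z_{v,v^\circ}\ge\tfrac14\|h-Tf\|_{2,\mu}^2-\varepsilon_3,\qquad\varepsilon_3=O(H^2\ell/N).$$
By antisymmetry, $\max_{v'}\widehat{\mathbb E}Z_{v^\circ,v'}\le\varepsilon_3$. Hence $\widehat{\mathbb E}Z_{\widehat v,v^\circ}\le\varepsilon_3$, and so $\|\widehat h-Tf\|_{2,\mu}^2\le8\varepsilon_3$. Apply Lemma 2 with $K$ large enough. ∎

## D Related Works

**Robust RL with function approximation:** The dual class, the fail-state reduction and RFQI are due to Panaganti et al. (2022). Dual classes were later used for regularized and hybrid learning (Panaganti et al., 2024) and for online learning (Ghosh et al., 2025). For a different uncertainty set, Bruns-Smith and Zhou (2023) use orthogonalized targets to reduce the effect of an estimated quantile. Blanchet et al. (2023) and Cheng et al. (2026) fit a transition model, which Assumptions 1–4 do not provide.

**Limits of convex losses:** Chen et al. (2020) show that minimizing a convex loss is suboptimal for regression under Huber contamination. Li et al. (2026) show that the squared, logarithmic and betting losses can miss the best $L_1$ approximation by an unbounded factor, and they propose a sign-based objective. The least-squares failure in Proposition 2 is of this kind, with the misspecification created by the dual step. Those lower bounds concern the minimizer of a given loss. Theorem 1 allows exponentially many adaptive objectives and arbitrary processing of their answers.

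**Oracle lower bounds:** Hazan and Koren (2016) bound the power of optimization oracles in online learning. Golowich et al. (2024) and Rohatgi and Foster (2025) identify limits of regression oracles for exploration. Our instances require no exploration. Their difficulty comes from having to fit the value function and the dual function separately.

**Techniques:** Hiding a planted object among decoys and comparing runs up to its first appearance is a standard method in query complexity. The Cauchy–Schwarz step in Lemma 3 is the familiar fact that the noise stability of a set is at least its squared measure (see O'Donnell, 2014). Sign tests for $L_1$ estimation go back to Yatracos (1985), and Langford and Zadrozny (2005) estimate conditional means through weighted classification. Proposition 1 follows the pairwise testing method of Le Cam and Birgé (see Birgé, 1983). To our knowledge, the transition family (5), the common-midpoint couplings of Lemma 5, and the resulting rates for oracle learners are new.
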